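# Sharp Convergence Rates and Minimax Optimality of the Unscented Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unscented transformation (UT) uses $2c+1$ function values to approximate the mean and variance of $f(\mathbf x)$ and its covariance with the $c$-dimensional vector $\mathbf x$. Ahn and Chan (2011) showed that the three errors are $O(h^2)$ when $f$ is analytic and $\mathbf x$ is bounded and symmetric with covariance proportional to $h$. We determine the smallest worst-case errors of arbitrary adaptive methods with $N$ function values, up to factors free of $c$, $h$ and $N$.

Suppose that $ch\le1$, that the standardized vector is symmetric and satisfies a Poincaré inequality, and that $f$ has bounded directional derivatives up to order $2k+2$. For $k\ge2$, assume symmetry in each coordinate. If $c^k\ll N\ll c^{k+1}$, the optimal root mean squared error has order $(ch)^{k+1}/\sqrt{cN}$ for the mean and cross-covariance, and $(ch)^{k+1}/(c\sqrt N)$ for the variance. Deterministic methods and less smooth functions are also treated.

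For normal $\mathbf x$, the UT with a randomly rotated square root and $\lambda=2$ attains these rates with $k=1$; for the variance this needs $h\le c^{-3/2}$. In high dimension, its worst-case error for the mean is smaller by a factor of order $c$ than that of any deterministic method of the same cost.

KEYWORDS: Unscented transformation; minimax rate; high dimension; random rotation; Monte Carlo.

## 1. INTRODUCTION

A filter for a nonlinear state-space model must repeatedly compute the first two moments of a function of the state. Linearization is cheap but biased, and Monte Carlo needs many evaluations. The unscented transformation (UT) of Julier and Uhlmann (1997) is a popular compromise. Ahn and Chan (2011, Theorem 4) proved that its errors over a time step $h$ are $O(h^2)$. Their moment condition excludes the normal distribution. They leave open how the errors grow with the state dimension $c$, and whether another method of the same cost could do better.

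Higher orders in $h$ follow from matching more moments; see Easley and Berry (2021). For symmetric product laws, exactness of degree $2k+1$ takes on the order of $c^k$ points (Stroud 1971; Hinrichs and Novak 2007). Genz and Monahan (1998) randomized the directions and radius of the sigma points, and Duník, Straka and Šimandl (2013) used their rule for filtering. Petrovic, Bardenet and Desolneux (2026) analyzed the variance of averages over a random basis. Optimal randomized integration rates are known in fixed dimension (Bakhvalov 1959; Goda, Kazashi and Suzuki 2024). Hinrichs, Novak, Ullrich and Woźniakowski (2014) studied when deterministic integration with bounded directional derivatives has exponential cost.

We prove matching upper and lower bounds, jointly in $h$, $c$ and the number of evaluations, for all three quantities that the UT estimates. To our knowledge, such bounds were not previously available. They apply to polynomial budgets and $ch\le1$, under the distributional conditions of Theorem 2. Section 2 describes the UT and its competitors, Section 3 gives the rates, and Section 4 concludes. The longer proofs are in the appendices.

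## 2. UNSCENTED TRANSFORMATION AND COMPETING METHODS

Let $\mathbf x$ have covariance $h\mathbf A\mathbf A^T$ with $\mathbf A$ invertible, and let $y=f(\mathbf x)$. Replacing $f$ by $f(E\mathbf x+\mathbf A\,\cdot)$, we assume
$$\mathbf x=\sqrt h\,\mathbf z,\qquad E\mathbf z=0,\qquad \operatorname{Cov}(\mathbf z)=\mathbf I_c .$$
Put $\varepsilon=\sqrt{ch}$, the typical length of $\mathbf x$. The targets are $E(y)$, $\mathbf P_{xy}=\operatorname{Cov}(\mathbf x,y)$ and $P_y=\operatorname{Var}(y)$.

We take $f$ scalar. Vector functions are handled entry by entry, because the covariance of two components is the variance of their half-sum minus that of their half-difference.

Choosing a square root of the covariance amounts to choosing an orthogonal matrix $\mathbf U$ with columns $\mathbf u_i$. For $\lambda>-c$, put $r^2=(c+\lambda)h$ and
$$Qg=\frac{\lambda}{c+\lambda}g(0)+\frac1{2(c+\lambda)}\sum_{i=1}^c\{g(r\mathbf u_i)+g(-r\mathbf u_i)\}.$$
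The UT estimates are
$$\hat y=Qf,\qquad \hat{\mathbf P}_{xy}=Q(\mathbf xf),\qquad \hat P_y=Q(f^2)-(Qf)^2 .$$

Write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(E|X|^p)^{1/p}$. Let $\|D^if(\mathbf x)\|=\sup_{|\mathbf v|=1}|\partial_{\mathbf v}^if(\mathbf x)|$. By Banach's theorem on symmetric forms, this equals the multilinear norm of $D^if(\mathbf x)$. Define
$$\mathcal F_s=\{f\in C^s(\mathbb R^c):\ \|D^if(\mathbf x)\|\le1\text{ for all }\mathbf x\text{ and }1\le i\le s\},\qquad \mathcal F_\infty=\bigcap_s\mathcal F_s .$$

A *method with budget $N$* knows the law of $\mathbf x$ and evaluates $f$ exactly at no more than $N$ points. Each point may depend on the earlier values, and the output is any measurable function of the data. A randomized method may also use a random seed.

Number the targets $S_1=E(y)$, $S_2=\mathbf P_{xy}$, $S_3=P_y$, and set
$$\Delta_j^{\rm ran}(N)=\inf_{\hat S}\ \sup_{f\in\mathcal F_s}\|\hat S(f)-S_j(f)\|_2 ,$$
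where the infimum runs over randomized methods with budget $N$. Restricting it to deterministic methods defines $\Delta_j^{\rm det}(N)$.

## 3. ERROR RATES OF UT AND THEIR OPTIMALITY

Constants do not affect the errors, so let $f(0)=0$. Let $f_b$ be the homogeneous Taylor term of degree $b$ at $0$. For $f\in\mathcal F_4$, write
$$f=f_1+f_2+R_o+R_e,$$
with $R_o$ odd and $R_e$ even. Taylor's theorem gives, for $i=0,1,2$,
$$\|D^iR_o(\mathbf x)\|\le\frac{|\mathbf x|^{3-i}}{(3-i)!},\qquad \|D^iR_e(\mathbf x)\|\le\min\Big\{\frac{|\mathbf x|^{4-i}}{(4-i)!},\,2|\mathbf x|^{2-i}\Big\}.\tag{1}$$

**Lemma 1.** *Let $\mathbf z$ be symmetric with $m_4=E|\mathbf z|^4<\infty$, and let $f\in\mathcal F_4$. For every $\mathbf U$, $\lambda>-c$ and $h>0$, each of the three UT errors is at most $\{m_4+c(c+\lambda)\}h^2$.*

*Proof.* The functionals $E$ and $Q$ agree on quadratics and annihilate odd functions. Both are monotone on functions that vanish at $0$, and $Q|\mathbf x|^4=c(c+\lambda)h^2$. With $e=f_2+R_e$, the errors are
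$$(Q-E)R_e,\qquad (Q-E)(\mathbf xR_o),\qquad (Q-E)(2f_1R_o+R_o^2+e^2)-(Qe)^2+(Ee)^2 .\tag{2}$$
The first two are bounded by (1). Since $|e\pm R_o|\le|\mathbf x|^2/2$, we have $|2f_1R_o+R_o^2+e^2|\le\frac7{12}|\mathbf x|^4$. Finally, $(Qe)^2$ and $(Ee)^2$ lie in $[0,c^2h^2/4]$, and $c^2\le m_4$. □

**Remark 1.** Lemma 1 contains the UT bounds of Ahn and Chan. Their first condition confines $\mathbf x$ to a ball. Their second bounds the derivatives of the Taylor series of $f$ on any fixed ball. A cutoff and a constant factor then put $f$ in $\mathcal F_4$.

For normal $\mathbf x$ and bounded $\lambda$, Lemma 1 gives errors of order $c^2h^2$. A random square root does much better.

**Theorem 1.** *Let $\mathbf z$ be standard normal, $c\ge3$, $ch\le1$ and $f\in\mathcal F_4$. Take $\lambda=2$, and draw $\mathbf U$ uniformly from $SO(c)$. Then, with an absolute constant $C$,*
$$\|\hat y-E(y)\|_2\le Cch^2,\qquad \|\hat{\mathbf P}_{xy}-\mathbf P_{xy}\|_2\le Cch^2,\qquad \|\hat P_y-P_y\|_2\le C(\sqrt c\,h^2+c^2h^3).$$

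*Proof.* See Appendix A. □

The next theorem is our main result.

**Theorem 2.** *Fix integers $k\ge1$ and $s\ge2$, and let $\varepsilon=\sqrt{ch}\le1$. Assume*

1. *$\operatorname{Var}g(\mathbf z)\le\kappa E|\nabla g(\mathbf z)|^2$ for every locally Lipschitz $g$;*
2. *$\mathbf z$ is symmetric and, if $k\ge2$, its law is invariant under a change of sign of any one coordinate.*

*There is $L=L(k,s,\kappa)$ such that, for $Lc^k\le N\le c^{k+1}/L$, the minimax errors equal the following, up to factors depending only on $k$, $s$ and $\kappa$.*

| Target | $\Delta^{\rm det}(N)$ | $\Delta^{\rm ran}(N)$ |
|---|---|---|
| $E(y)$ | $\varepsilon^{\min(s,\,2k+2)}$ | $\varepsilon^{\min(s,\,2k+2)}/\sqrt{cN}$ |
| $\mathbf P_{xy}$ | $\varepsilon^{\min(s+1,\,2k+2)}/c$ | $\varepsilon^{\min(s+1,\,2k+2)}/\sqrt{cN}$ |
| $P_y$ | $\varepsilon^{\min(s+1,\,2k+2)}/c$ | $\{\varepsilon^{\min(2s,\,2k+2)}+\varepsilon^{s+1}/\sqrt c\}/(c\sqrt N)$ |

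*For the upper bound in the bottom right entry, assume also that $s\ge2k+1$ or that $\mathbf z$ is normal. All six lower bounds hold for $c\le N\le c^{k+1}/L$ and do not need Condition 2.*

*Proof.* See Appendix B. □

**Corollary 1.** *Let $\mathbf z$ be standard normal, $ch\le1$, $s=4$ and $c$ sufficiently large. Among methods with budget $2c+1$, up to absolute constants:*

1. *the UT of Theorem 1 is minimax for $E(y)$ and $\mathbf P_{xy}$, and also for $P_y$ if $h\le c^{-3/2}$;*
2. *every deterministic method has worst-case error at least of order $c^2h^2$ for $E(y)$, and at least of order $ch^2$ for $P_y$;*
3. *the UT with any fixed root and $-c<\lambda\le c$ is minimax for $E(y)$ among deterministic methods.*

*Proof.* Compare Lemma 1 and Theorem 1 with the lower bounds of Theorem 2 for $k=1$ and $N=2c+1$. □

**Remark 2.** Condition 1 holds with $\kappa=1$ for the normal law, and with an absolute $\kappa$ for independent log-concave coordinates. The lower bounds containing $\varepsilon^{2k+2}$ are proved for entire functions in $\mathcal F_\infty$. Analyticity therefore does not improve the rates obtained at $s=2k+2$.

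**Remark 3.** It matters in Theorem 1 that the radius is fixed. The degree-three rule of Genz and Monahan (1998) also draws $c+\lambda$ from a $\chi^2_{c+2}$ law. This removes the bias, but its standard deviation on $|\mathbf x|^4$ is then $c\sqrt{2(c+2)}\,h^2$, which exceeds $ch^2$ by a factor of order $\sqrt c$.

**Remark 4.** For $k=1$ and $s\ge3$, the deterministic covariance estimators in Appendix B reduce to linear approximation. So under Conditions 1 and 2, with $c\le N\le c^2/L$, no deterministic method improves on linearization for the two covariances by more than a constant factor in the worst case. This explains why Ahn and Chan found a gain only for the mean.

## 4. CONCLUSION

Under the conditions of Theorem 2, the order $h^2$ cannot be improved until the budget reaches the order $c^2$, even with adaptation and randomization. The dependence on $c$ can be improved at the cost of the ordinary UT, and for normal states a random rotation achieves the optimum as described in Corollary 1. For smooth enough $f$, each further power of $c$ in the budget buys one further power of $h$.

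Theorem 2 does not resolve the transition windows $c^k/L<N<Lc^k$, and it does not cover $ch>1$ or superpolynomial budgets. For nonnormal laws with $s\le2k$, we have not matched the randomized lower bound for the variance. The estimators of Appendix B use small finite differences and assume exact arithmetic, whereas the UT of Theorem 1 has positive weights.

## APPENDIX A. DERIVATION OF THE RATES IN THEOREM 1

Here $r^2=(c+2)h\le2\varepsilon^2$, and $\mathbf u$ is uniform on the unit sphere. We use the Poincaré inequality on $SO(c)$ (Meckes 2019, Chapter 5):
$$\operatorname{Var}F(\mathbf U)\le (C/c)\,E|\nabla F(\mathbf U)|^2,\tag{A.1}$$
where the gradient is taken in the matrix entries. Applying it to functions of one column gives the same inequality on the sphere.

**Lemma A.** *Let $p\in\{4,6\}$. Let $g$ be even and $C^2$, with $g(0)=0$ and polynomial growth, and put $\varphi(\rho)=Eg(\rho\mathbf u)$. Suppose that $|\varphi^{(i)}(\rho)|\le B\rho^{p-i}$ for $i=0,1,2$ and all $\rho>0$, and that $\|\nabla g(r\mathbf u)\|_2\le Br^{p-1}$. Then*
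$$\|Qg-Eg(\mathbf x)\|_2\le CB\varepsilon^p/c .$$

*Proof.* Since $Qg=(c+2)^{-1}\sum_ig(r\mathbf u_i)$, (A.1) gives $\operatorname{Var}(Qg)\le CB^2r^{2p}/c^2$.

For the bias, put $\psi(t)=\varphi(\sqrt t)/t$. Differentiation gives $|\psi''(t)|\le4Bt^{p/2-3}$. Size-biasing a $\chi_c^2$ law gives a $\chi_{c+2}^2$ law, so
$$E(Qg)=ch\,\psi(r^2),\qquad Eg(\mathbf x)=ch\,E\psi(t),\quad t\sim h\chi^2_{c+2}.$$
Here $Et=r^2$ and $\operatorname{Var}t=2r^2h$. Moreover,
$$|\psi(t)-\psi(r^2)-\psi'(r^2)(t-r^2)|\le4Br^{p-6}(t-r^2)^2 .$$
For $p=6$ this is immediate. For $p=4$, integrate twice and use $t\log(t/r^2)-t+r^2\le(t-r^2)^2/r^2$. The bias is thus at most $8Bch^2r^{p-4}\le CB\varepsilon^p/c$. □

We now bound the three errors in (2).

**Mean.** By (1), Lemma A applies to $R_e$ with $p=4$ and $B=1$. Hence
$$\|(Q-E)R_e\|_2\le C\varepsilon^4/c=Cch^2.\tag{A.2}$$

**Cross-covariance.** Since $R_o$ is odd, (A.1) gives $\|R_o(r\mathbf u)\|_2\le Cr^3/\sqrt c$. By orthogonality of the $\mathbf u_i$,
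$$\|Q(\mathbf xR_o)\|_2^2=\frac{cr^2}{(c+2)^2}\|R_o(r\mathbf u)\|_2^2\le Cr^8/c^2 .$$
Gaussian integration by parts gives $|E(\mathbf xR_o)|=h|E\nabla R_o|\le ch^2/2$. Together these give the second bound.

**Variance.** Write $f_2=\alpha|\mathbf x|^2+q$, where $q$ is a traceless quadratic form. Then $|\alpha|\le1/2$ and $|q(\mathbf x)|\le|\mathbf x|^2$. We have
$$Qq=Eq=\operatorname{Cov}(|\mathbf x|^2,q)=0.$$
Since $\lambda=2$, also $Q|\mathbf x|^4=E|\mathbf x|^4$. Finally, $Q(|\mathbf x|^2g)=r^2Qg$ whenever $g(0)=0$. Expanding (2) therefore gives
$$\hat P_y-P_y=(Q-E)(G_4+G_6)+2\alpha\{2h\,QR_e-\operatorname{Cov}(|\mathbf x|^2,R_e)\}-(QR_e)^2+(ER_e)^2,$$
where
$$G_4=2f_1R_o+q^2,\qquad G_6=R_o^2+2qR_e+R_e^2 .$$

By (1), $|QR_e|$ and $|ER_e|$ are at most $C\varepsilon^4$. The Gaussian Poincaré inequality gives $\operatorname{Var}R_e\le C\varepsilon^8/c$, while $\operatorname{Var}|\mathbf x|^2=2\varepsilon^4/c$. With (A.2), all terms after the first have $L^2$ norm at most $C\varepsilon^6/c$.

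By (1), $\|D^iG_6(\mathbf x)\|\le C|\mathbf x|^{6-i}$ for $i\le2$. Lemma A bounds the contribution of $G_6$ by $C\varepsilon^6/c$.

For $G_4$, we have $\|f_1(\mathbf u)\|_2\le c^{-1/2}$ and, by (A.1), $\|q(\mathbf u)\|_2\le Cc^{-1/2}$. Its spherical mean and gradient are
$$2\rho E\{f_1(\mathbf u)R_o(\rho\mathbf u)\}+\rho^4Eq(\mathbf u)^2,\qquad 2R_o\nabla f_1+2f_1\nabla R_o+2q\nabla q .$$
Using (1) and the bound on $\|R_o(r\mathbf u)\|_2$, we see that Lemma A applies with $p=4$ and $B=Cc^{-1/2}$.

The total error is at most $C(\varepsilon^4c^{-3/2}+\varepsilon^6/c)=C(\sqrt c\,h^2+c^2h^3)$. □

## APPENDIX B. DERIVATION OF THE RATES IN THEOREM 2

Put $m=k+1$ and $\boldsymbol\xi=\mathbf z/\sqrt c$, so that $\mathbf x=\varepsilon\boldsymbol\xi$. Primes denote independent copies. The positive constants $C$ and $\gamma$ may change from line to line and depend only on $k,s,\kappa$. We choose $L$ last. Since $c\le N\le c^m/L$ implies $c^k\ge L$, we may assume that $c$ is large.

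### B.1 Moment estimates

Condition 1 implies that all moments are finite (Gromov and Milman 1983). Let $g$ be centered and locally Lipschitz, with polynomial growth. For $p\ge4$, apply Condition 1 to $|g|^{p/2}$ and use Hölder's inequality to obtain
$$\|g(\mathbf x)\|_p^2\le\|g(\mathbf x)\|_{p/2}^2+\kappa h(p/2)^2\|\nabla g(\mathbf x)\|_p^2 .$$
By induction over $p=2,4,8,\dots$,
$$\|g(\mathbf x)-Eg(\mathbf x)\|_p\le C_p\sqrt h\,\|\nabla g(\mathbf x)\|_p.\tag{B.1}$$
Apply this to the norm and to linear functions, and recall that $E|\boldsymbol\xi|^2=1$. We get
$$\|\boldsymbol\xi\|_p\le C_p,\qquad P(|\boldsymbol\xi|\notin[\tfrac12,2])\le C/c,\qquad \|\langle\mathbf v,\boldsymbol\xi\rangle\|_p\le C_p|\mathbf v|/\sqrt c.\tag{B.2}$$
Conditioning on $\boldsymbol\xi'$ then gives
$$E\langle\boldsymbol\xi,\boldsymbol\xi'\rangle^{2m}\le Cc^{-m}.\tag{B.3}$$

### B.2 Upper bounds

We follow the classical plan of integrating a polynomial part exactly and sampling the rest.

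There is a signed rule $K$ with at most $Cc^k$ nodes that agrees with $E$ on polynomials of degree at most $2k+1$. For $k=1$, take $K=Q$. For $k\ge2$, recall that a polynomial $P$ of degree at most $k$ is determined by its values on
$$\Lambda=\{\beta\in\mathbb N_0^c:\ \textstyle\sum_i\beta_i\le k\}.$$
So there are weights with $EP(x_1^2,\dots,x_c^2)=\sum_{\beta\in\Lambda}W_\beta P(\beta)$ for all such $P$. Spread $W_\beta$ equally over the at most $2^k$ points $(\pm\sqrt{\beta_1},\dots,\pm\sqrt{\beta_c})$. This rule is exact on the required even monomials. It annihilates monomials with an odd exponent, as does $E$ by Condition 2.

Subtract $f(0)$. For an integer $2\le\sigma\le s$, write $f=g_1+\dots+g_\sigma$, where $g_b=f_b$ for $b<\sigma$ and $g_\sigma$ is the Taylor remainder. Then $|g_b|\le|\mathbf x|^b$ and $|\nabla g_b|\le|\mathbf x|^{b-1}$. By (B.1),
$$\|g_b-Eg_b\|_4\le C\varepsilon^b/\sqrt c.\tag{B.4}$$

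We first suppose that values of the $g_b$, and directional derivatives of $g_\sigma$, are available at bounded cost. Draw $n$ independent pairs $(\mathbf x,\mathbf x')$. Let $\hat C(g,\tilde g)$ be the average of $\frac12\{g(\mathbf x)-g(\mathbf x')\}\{\tilde g(\mathbf x)-\tilde g(\mathbf x')\}$ over the pairs. It is unbiased, and
$$\|\hat C(g,\tilde g)-\operatorname{Cov}(g,\tilde g)\|_2\le2n^{-1/2}\|g-Eg\|_4\|\tilde g-E\tilde g\|_4.\tag{B.5}$$
Each method below costs at most $C(c^k+n)$, so we may take $n\ge\gamma N$.

**Mean.** Take $\sigma=\min(s,2k+2)$. The estimate $K(f-g_\sigma)$ has error $|Eg_\sigma|\le C\varepsilon^\sigma$. Adding the sample mean of $g_\sigma$ reduces the error to $C\varepsilon^\sigma/\sqrt{cn}$, by (B.4).

**Cross-covariance.** Take $\sigma=\min(s,2k+1)$. The estimate $K\{\mathbf x(f-g_\sigma)\}$ has error
$$|\operatorname{Cov}(\mathbf x,g_\sigma)|\le(h\operatorname{Var}g_\sigma)^{1/2}\le C\varepsilon^{\sigma+1}/c .$$
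Adding $\hat C(\mathbf x,g_\sigma)$ gives error at most $C\varepsilon^{\sigma+1}/\sqrt{cn}$, by (B.5).

**Variance.** Again take $\sigma=\min(s,2k+1)$, and expand $P_y=\sum_{a,b}\operatorname{Cov}(g_a,g_b)$. The rule $K$ computes exactly the terms with $a,b<\sigma$ and $a+b\le2k+1$. Every other term has $a+b\ge\sigma+1$. Dropping these terms costs at most $C\varepsilon^{\sigma+1}/c$, which is the deterministic bound.

For the randomized bound, use $\hat C$ on the terms with $a+b\ge2k+2$ or $a=b=\sigma$. Their total error is at most $C\varepsilon^{\min(2s,2k+2)}/(c\sqrt n)$.

By symmetry, it remains to treat $a<b=\sigma$ with $a+\sigma\le2k+1$. Such terms occur only if $\sigma=s\le2k$, so $\mathbf z$ is normal by assumption. Here $a\le k$, so we can recover the polynomial $f_a$ from its values on $\Lambda$ and compute
$$\mathbf v(\mathbf x)=\int_0^1E_{\mathbf x'}\nabla f_a\big(t\mathbf x+\sqrt{1-t^2}\,\mathbf x'\big)\,dt .$$
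The Gaussian covariance identity (Bobkov, Götze and Houdré 2001) states that
$$\operatorname{Cov}(f_a,g_s)=EY(\mathbf x),\qquad Y=h\langle\mathbf v,\nabla g_s\rangle .$$
We have $|\mathbf v|\le C(|\mathbf x|+\varepsilon)^{a-1}$, $\|D\mathbf v\|\le C(|\mathbf x|+\varepsilon)^{a-2}$ and $\|D^2g_s\|\le|\mathbf x|^{s-2}$. Hence $|\nabla Y|\le Ch(|\mathbf x|+\varepsilon)^{a+s-3}$. By (B.1), the sample mean of $Y$ has error at most
$$Ch^{3/2}\varepsilon^{a+s-3}n^{-1/2}\le C\varepsilon^{s+1}c^{-3/2}n^{-1/2}.$$

**Reduction to function values.** For $0<\delta\le1$, interpolate $t\mapsto f(t\mathbf x)$ at $t=0,\delta,\dots,(\sigma-1)\delta$. The coefficient of $t^b$ differs from $f_b(\mathbf x)$ by at most $C\delta|\mathbf x|^\sigma$. The further value $f(\mathbf x)$ gives $g_\sigma(\mathbf x)$ to the same accuracy. Replace each directional derivative of $g_\sigma$ by a difference quotient with step $\sqrt\delta$.

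For fixed $c,h,N$, these substitutions change each estimate by at most $\sqrt\delta$ times a polynomial in the lengths of the sample points, uniformly over $\mathcal F_s$. The change tends to zero in $L^2$ as $\delta\to0$. This proves all the upper bounds.

### B.3 Test functions

Define
$$\omega(\mathbf x)=\left\{\frac{\sin(|\mathbf x|/(2m))}{|\mathbf x|/(2m)}\right\}^{2m}.$$
Then $0\le\omega\le1$, and $\omega(\mathbf x)\ge1/2$ for $|\mathbf x|\le2$. For a homogeneous polynomial $p$ of degree at most $2m$, let $\|p\|$ be the maximum of $|p|$ on the unit sphere.

The function $p\omega$ is bounded by $(2m)^{2m}\|p\|$. On every line, parametrized by arc length, it extends to an entire function of exponential type at most $1$. By Bernstein's inequality (Boas 1954, Chapter 11), the derivatives of such a function obey the same bound. Thus
$$\|p\|\le A\quad\Longrightarrow\quad \frac{p\omega}{(2m)^{2m}A}\in\mathcal F_\infty.\tag{B.6}$$

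Let $\mathbf T\in(\mathbb R^c)^{\otimes d}$ have independent standard normal entries, and put $T(\mathbf x)=\langle\mathbf T,\mathbf x^{\otimes d}\rangle$. For unit vectors, $|\mathbf u^{\otimes d}-\mathbf v^{\otimes d}|^2\le d|\mathbf u-\mathbf v|^2$. The Sudakov–Fernique comparison with a linear Gaussian process gives $E\max_{|\mathbf u|=1}T(\mathbf u)\le\sqrt{dc}$. Hence
$$E\|T\|\le2\sqrt{dc}+1.\tag{B.7}$$

Inside expectations, write $\omega=\omega(\mathbf x)$ and $\omega'=\omega(\mathbf x')$. Put
$$\boldsymbol\Sigma=\operatorname{Cov}(\omega\,\boldsymbol\xi^{\otimes m}),\qquad \boldsymbol\Sigma_0=E\{\omega\,\boldsymbol\xi^{\otimes m}(\boldsymbol\xi^{\otimes m})^T\}.$$
Then $0\preceq\boldsymbol\Sigma\preceq\boldsymbol\Sigma_0$. By (B.2) and (B.3),
$$\operatorname{tr}\boldsymbol\Sigma^2\le\operatorname{tr}\boldsymbol\Sigma_0^2\le Cc^{-m},\qquad \operatorname{tr}\boldsymbol\Sigma=E\omega^2|\boldsymbol\xi|^{2m}-E\omega\omega'\langle\boldsymbol\xi,\boldsymbol\xi'\rangle^m\ge\gamma.\tag{B.8}$$
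If $\boldsymbol\Pi$ is an orthogonal projection of rank at most $N$, then $\operatorname{tr}(\boldsymbol\Pi\boldsymbol\Sigma)\le(N\operatorname{tr}\boldsymbol\Sigma^2)^{1/2}\le C/\sqrt L$. So, for large $L$,
$$\operatorname{tr}\{(\mathbf I-\boldsymbol\Pi)\boldsymbol\Sigma_0\}\ge\operatorname{tr}\{(\mathbf I-\boldsymbol\Pi)\boldsymbol\Sigma\}\ge\gamma.\tag{B.9}$$

### B.4 Randomized lower bounds on $\mathcal F_\infty$

We use truncated Gaussian priors, as in Heinrich (1992). In each case $f=p\omega/(C_0\sqrt c)$, where $p$ is a random homogeneous polynomial of degree $d$ with $E\|p\|\le C\sqrt c$. By (B.6) and Markov's inequality, we can fix $C_0$ so that $f\in\mathcal F_\infty$ with probability at least $0.99$.

Giving the method $p(\mathbf x)$ in place of $f(\mathbf x)$ can only help it. If $\mathbf x^{\otimes d}$ lies in the span of the tensors of earlier queries, the answer is already known. We may therefore assume that these tensors are linearly independent.

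The following lemma bounds the information carried by any $N$ points. For $j=0$ it follows from the inequality of Vybíral (2020), which Hinrichs, Krieg, Novak and Vybíral (2021) used for deterministic quadrature. The case $j=1$ extends it to a vector parameter.

**Lemma B.** *Let $j\in\{0,1\}$ and $d=2m-j$. For at most $N$ points $\mathbf x^{(i)}$, let $\boldsymbol\Phi$ have linearly independent rows $(\mathbf x^{(i)})^{\otimes d}$, and let $\mathbf B$ have rows $|\mathbf x^{(i)}|^{d-j}(\mathbf x^{(i)})^{\otimes j}$. Then $\mathbf J=\mathbf B^T(\boldsymbol\Phi\boldsymbol\Phi^T)^{-1}\mathbf B$ satisfies $\operatorname{tr}\mathbf J\le N$.*

*Proof.* Let $\mathbf w_i$ be the rows of $\mathbf W=(\boldsymbol\Phi\boldsymbol\Phi^T)^{-1}\mathbf B$, viewed as column vectors. The $c^m\times c^m$ matrix
$$\mathbf H=\sum_i\{\mathbf w_i\otimes(\mathbf x^{(i)})^{\otimes(m-j)}\}\{(\mathbf x^{(i)})^{\otimes m}\}^T$$
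has rank at most $N$. Direct calculation gives
$$\operatorname{tr}\mathbf H=\operatorname{tr}(\mathbf W^T\mathbf B)=\operatorname{tr}\mathbf J,\qquad \operatorname{tr}(\mathbf H^T\mathbf H)=\operatorname{tr}(\mathbf W^T\boldsymbol\Phi\boldsymbol\Phi^T\mathbf W)=\operatorname{tr}\mathbf J .$$
Now apply $(\operatorname{tr}\mathbf H)^2\le\operatorname{rank}(\mathbf H)\operatorname{tr}(\mathbf H^T\mathbf H)$. □

**Mean and cross-covariance.** These correspond to $j=0$ and $j=1$. Let $d=2m-j$ and $\nu=c^j$, and take
$$p(\mathbf x)=T(\mathbf x)+\langle\boldsymbol\theta,\mathbf x^{\otimes j}\rangle|\mathbf x|^{d-j},\qquad \boldsymbol\theta\sim\mathcal N(0,(\nu/N)\mathbf I_\nu),$$
with $\boldsymbol\theta$ independent of $\mathbf T$. Since $N\ge c$, we have $E|\boldsymbol\theta|\le\sqrt c$. With (B.7), this gives $E\|p\|\le C\sqrt c$.

The target $E(\mathbf x^{\otimes j}f)$ equals $\varepsilon^{2m}(\mathbf M\boldsymbol\theta+\boldsymbol\zeta)/(C_0\sqrt c)$, where
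$$\mathbf M=E\{\omega|\boldsymbol\xi|^{d-j}\boldsymbol\xi^{\otimes j}(\boldsymbol\xi^{\otimes j})^T\},\qquad \boldsymbol\zeta=E_{\boldsymbol\xi}\{\omega\,T(\boldsymbol\xi)\boldsymbol\xi^{\otimes j}\}.$$
Restricting the expectation to $|\boldsymbol\xi|\in[\frac12,2]$ shows that $\mathbf M\succeq(\gamma/\nu)\mathbf I$. For $j=1$ this uses $E\langle\mathbf v,\boldsymbol\xi\rangle^2=1/c$ for unit $\mathbf v$; by (B.2), the excluded event contributes at most $Cc^{-3/2}$ to that expectation. Also, by (B.3),
$$E|\boldsymbol\zeta|^2=E\omega\omega'\langle\boldsymbol\xi,\boldsymbol\xi'\rangle^{2m}\le C/(LN).\tag{B.10}$$

Condition on the seed and on the answers $\mathbf B\boldsymbol\theta+\boldsymbol\Phi\mathbf T$. Each query is determined by the earlier answers, so the posterior is the same as if the realized points had been fixed in advance (Traub, Wasilkowski and Woźniakowski 1988, Chapter 6). Thus $\boldsymbol\theta$ is conditionally normal with covariance $\{(N/\nu)\mathbf I+\mathbf J\}^{-1}$. By the Cauchy–Schwarz inequality and Lemma B, its trace is at least
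$$\nu^2/(N+\operatorname{tr}\mathbf J)\ge\nu^2/(2N).$$

Write the output as $\varepsilon^{2m}\mathbf M\hat{\boldsymbol\theta}/(C_0\sqrt c)$. Every normal vector $\mathbf Z$, whatever its mean, satisfies $E|\mathbf Z|^4\le3(E|\mathbf Z|^2)^2$. The Paley–Zygmund inequality therefore gives
$$P\{|\boldsymbol\theta-\hat{\boldsymbol\theta}|\ge\nu/(2\sqrt N)\}\ge1/12 .$$
On this event, $|\mathbf M(\boldsymbol\theta-\hat{\boldsymbol\theta})|\ge\gamma/(2\sqrt N)$. By (B.10), $|\boldsymbol\zeta|\le\gamma/(4\sqrt N)$ with probability at least $0.99$ when $L$ is large. These two events and $f\in\mathcal F_\infty$ hold together with probability at least $0.06$. Averaging over the prior shows that
$$\Delta_1^{\rm ran}(N),\ \Delta_2^{\rm ran}(N)\ \ge\ \gamma\,\varepsilon^{2m}/\sqrt{cN}.\tag{B.11}$$

**Variance.** We reduce estimation to a test between two Gaussian scales. Wimmer, Wu and Zhang (2014) use a related reduction for matrix traces.

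Let $d=m$, $\eta=N^{-1/2}$ and $p=\sqrt\tau\,T$, where $\tau\in\{1,1+\eta\}$. Then
$$P_y=\frac{\varepsilon^{2m}\operatorname{tr}\boldsymbol\Sigma}{C_0^2c}\,\tau V,\qquad V=\frac{\mathbf T^T\boldsymbol\Sigma\mathbf T}{\operatorname{tr}\boldsymbol\Sigma}.$$
By (B.8), $EV=1$ and $\operatorname{Var}V\le C/(LN)$. So $|V-1|\le\eta/4$ with probability at least $0.99$. On that event, $\tau V\le1+\eta/4$ for the first value of $\tau$, and $\tau V\ge1+\eta/2$ for the second.

Orthonormalize the query tensors successively. The answers are then a function, free of $\tau$, of the seed and $N$ independent $\mathcal N(0,\tau)$ variables. The Kullback–Leibler divergence between the two cases is at most $N\{\eta-\log(1+\eta)\}/2\le1/4$. By Pinsker's inequality, their total variation distance is below $0.36$.

Hence, for one of the two values of $\tau$, the estimate of $\tau V$ falls on the wrong side of $1+3\eta/8$ with probability at least $0.32$. With probability at least $0.3$, that estimate errs by at least $\eta/8$ and $f\in\mathcal F_\infty$. Therefore
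$$\Delta_3^{\rm ran}(N)\ge\gamma\,\varepsilon^{2m}/(c\sqrt N).\tag{B.12}$$

### B.5 Deterministic lower bounds on $\mathcal F_\infty$

Run the method on $f=0$, and let $\boldsymbol\Pi$ project onto the span of the tensors $(\mathbf x^{(i)})^{\otimes m}$ of its nodes. Every function that vanishes at these nodes produces the same output. Put
$$p(\mathbf x)=|(\mathbf I-\boldsymbol\Pi)\mathbf x^{\otimes m}|^2 .$$
Sums of squares of this kind are a classical device; see Stroud (1971) and, for the projection form, Novak and Sengelen Sevim (2026).

Both $p$ and $\nabla p$ vanish at the nodes. Also $\|p\|\le1$ and $\|\partial_ip\|\le2m$. By (B.9), $E(p\omega)\ge\gamma\varepsilon^{2m}$. Euler's identity gives $\sum_iE(x_i\,\omega\,\partial_ip)=2mE(p\omega)$, so one summand is at least $\gamma\varepsilon^{2m}/c$. Applying (B.6) to $p$ and to this $\partial_ip$ yields
$$\Delta_1^{\rm det}(N)\ge\gamma\varepsilon^{2m},\qquad \Delta_2^{\rm det}(N)\ge\gamma\varepsilon^{2m}/c.\tag{B.13}$$
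The second bound holds even for the largest coordinate of the error.

For the variance, take $\tilde p(\mathbf x)=\langle(\mathbf I-\boldsymbol\Pi)\mathbf T,\mathbf x^{\otimes m}\rangle$, which also vanishes at the nodes. Jensen's inequality and (B.7) give $E\|\tilde p\|\le C\sqrt c$. The quantity $\varepsilon^{-2m}\operatorname{Var}_{\mathbf x}(\tilde p\omega)$ is a quadratic form in $\mathbf T$. By (B.8) and (B.9), its mean is at least $\gamma$ and its variance is at most $Cc^{-m}$. Some realization therefore has both $\|\tilde p\|\le C\sqrt c$ and $\operatorname{Var}(\tilde p\omega)\ge\gamma\varepsilon^{2m}$. By (B.6),
$$\Delta_3^{\rm det}(N)\ge\gamma\varepsilon^{2m}/c.\tag{B.14}$$

### B.6 Finite smoothness

Since $\mathcal F_\infty\subset\mathcal F_s$, the bounds (B.11)–(B.14) hold on $\mathcal F_s$.

If $g\in\mathcal F_\infty$, then $f(\mathbf x)=\varepsilon^sg(\mathbf x/\varepsilon)$ lies in $\mathcal F_s$. Its three targets are $\varepsilon^s$, $\varepsilon^{s+1}$ and $\varepsilon^{2s}$ times those of $g$ with input $\boldsymbol\xi$. That input corresponds to $h=1/c$, where (B.11)–(B.14) apply with $\varepsilon=1$. So on $\mathcal F_s$ these bounds also hold with $\varepsilon^{2m}$ replaced by $\varepsilon^s$ for the mean, by $\varepsilon^{s+1}$ for the cross-covariance, and by $\varepsilon^{2s}$ for the variance.

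It remains to obtain the terms in $\varepsilon^{s+1}$ for the variance. For $g\in\mathcal F_s$, the functions $(x_i\pm g)/2$ lie in $\mathcal F_s$, and
$$\operatorname{Cov}(x_i,g)=\operatorname{Var}\frac{x_i+g}2-\operatorname{Var}\frac{x_i-g}2 .$$
A variance method with budget $N$ and worst-case error $\delta$ therefore estimates every coordinate of $\operatorname{Cov}(\mathbf x,g)$ with error at most $2\delta$, at a total cost of $2cN$.

After enlarging $L$, the cross-covariance bounds just proved apply to the budget $2cN$, with $k+1$ in place of $k$. In the deterministic case, the coordinatewise bound gives $2\delta\ge\gamma\varepsilon^{s+1}/c$. In the randomized case, we get $2\delta\sqrt c\ge\gamma\varepsilon^{s+1}/\sqrt{2c^2N}$, and so $\delta\ge\gamma\varepsilon^{s+1}c^{-3/2}N^{-1/2}$.

Taking the largest of the bounds for each target gives all six lower bounds of Theorem 2. □
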